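# A Direct Proof of Duality for AR Latent-variable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zorzi and Sepulchre showed that identifying an autoregressive latent-variable graphical model of fixed structure is dual to a maximum entropy covariance extension problem. This paper gives a short, self-contained proof of their theorem, including the absence of a duality gap and the existence and uniqueness of the extension. The argument minimizes a smooth function over a compact set and uses no constraint qualification, spectral factorization or semidefinite reformulation.

## I. Introduction

Latent-variable graphical models explain the dependence among many observed variables by a few hidden ones. For a gaussian vector, they correspond to a sparse plus low-rank (S+L) decomposition of the inverse covariance [2]. Zorzi and Sepulchre [1] extended this idea to autoregressive (AR) processes, building on the sparse models of [3], [4]. Their Theorem 4.1 identifies the estimation of a model of given S+L structure with the dual of a relaxation of Burg's covariance extension problem [5]. Our aim is to prove this theorem by elementary means.

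The Lagrangian is easy to compute, and we compute it as in [1]. The work lies in showing that the two optimal values agree and that the optimal inverse spectrum is nonsingular at every frequency. For the first point, [1] combines Burg's theorem with the refined Slater condition. For the second, it passes to a semidefinite program through spectral factorization and Jensen's formula, dualizes again, determines the rank of the solution, and applies a stability lemma for Yule-Walker equations from [3]. A different route, developed for equality constraints, goes back to Byrnes, Gusev and Lindquist [6]; see [7, Sec. V] and [8, Sec. VII] for matrix versions. It extends the dual functional to singular spectra, proves lower semicontinuity, and excludes a minimum on the boundary through an infinite directional derivative.

We replace these arguments by one minimization under the artificial constraint that the inverse spectrum be at least $\varepsilon I$. One derivative and one scalar integral show that this constraint is inactive for a suitable fixed $\varepsilon$. The first order conditions then give the whole theorem. The underlying fact, that $1/|s|$ is not integrable, is the one behind [6]–[8]. The simplification is to use it before the boundary is reached, so that the objective is only evaluated where it is smooth. The other two ingredients are classical and are proved below: the nonnegativity of the relative entropy rate [9], and the decomposition of a block Toeplitz matrix by a unitary shift [10], [11].

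Avoiding Slater's condition also closes a gap. Its refined form covers affine scalar inequalities, whereas the problem at hand contains a matrix inequality which need not be strictly feasible.

Section II states the two problems. Section III solves the auxiliary minimization, and Section IV deduces the theorem. Section V gives two examples, not needed for the proof, which mark the limits of the statement. References to [1] follow the numbering of its arXiv version.

### Notation

Real matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(XY^T)$, and $\mathbf Q_l$ is the space of real symmetric $l\times l$ matrices. For functions on the unit circle, $\int$ is the integral with respect to $d\vartheta/2\pi$ and $\langle\Phi,\Psi\rangle=\operatorname{tr}\int\Phi\Psi^*$. Matrix inequalities between functions hold at each frequency.

We write $\mathcal S_m$ for the set of spectral densities of $\mathbb R^m$-valued processes such that $c_1I\preceq\Phi\preceq c_2I$ for some $c_1,c_2>0$. Densities that agree almost everywhere are identified. We set
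$$\mathcal Q_{m,n}=\Big\{\sum_{j=-n}^ne^{-ij\vartheta}\Psi_j \ \text{ s.t. }\ \Psi_{-j}^T=\Psi_j\in\mathbb R^{m\times m}\Big\},\qquad \Delta=\begin{bmatrix}I&e^{i\vartheta}I&\cdots&e^{in\vartheta}I\end{bmatrix}.$$

The space $\mathbf M_{m,n}$ consists of the block rows $Y=[Y_0\ \cdots\ Y_n]$ of real $m\times m$ matrices with $Y_0$ symmetric. The symmetric block Toeplitz matrix with first block row $Y$ is $\mathrm T(Y)$. For $E\subseteq\{1,\dots,m\}^2$, the map $\mathrm P_E$ sets to zero the entries outside $E$ in each $m\times m$ block.

## II. Problem Formulation

### A. AR Model Identification

As in [1], the data are:

- covariance lags $\hat R\in\mathbf M_{m,n}$ with $\mathrm T(\hat R)\succ0$;
- a symmetric index set $E$ containing the diagonal, which describes the graph of the observed variables;
- a full row rank matrix $G\in\mathbb R^{l\times m(n+1)}$, which describes the latent variables.

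Let $\hat\Phi\in\mathcal Q_{m,n}$ have coefficients $\hat R_0,\dots,\hat R_n$. It may be indefinite, and it satisfies $\int\Delta\hat\Phi=\hat R$ and $\int\Delta^*\hat\Phi\Delta=\mathrm T(\hat R)$. With $\Lambda_H:=\Delta G^THG\Delta^*$, define
$$\mathcal V_E=\{\Sigma\in\mathcal Q_{m,n}\text{ s.t. }\mathrm P_E(\Sigma)=\Sigma\},$$
$$\mathcal V_G=\{\Lambda_H\text{ s.t. }H\in\mathbf Q_l\},\qquad \mathcal V_G^+=\{\Lambda_H\text{ s.t. }H\in\mathbf Q_l,\ H\succeq0\}.$$
For $\Psi\in\mathcal Q_{m,n}$ with $\Psi\succ0$, let
$$J(\Psi)=\langle\Psi,\hat\Phi\rangle-\int\log\det\Psi .$$
The identification problem is
$$\min_{\Sigma\in\mathcal V_E,\ \Lambda\in\mathcal V_G^+}J(\Sigma-\Lambda)\quad\text{subject to}\quad\Sigma-\Lambda\succ0.\tag{1}$$

*Remark 2.1:* In [1, (28)] the constraint on $\Lambda$ is written as $\Lambda\in\mathcal V_G$, $\Lambda\succeq0$. It is read as $H\succeq0$ both in [1, (59)] and in the proof of the theorem. The two forms agree as soon as $G\Delta^*$ has rank $l$ at one frequency, because that matrix then maps onto $\mathbb C^l$. This is the setting of [1, Sec. II-B], where the low-rank term has rank $l$. We make no such assumption, and Section V-B shows that $H\succeq0$ is then the correct reading.

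In [1], the structure is selected by a preliminary program,
$$\min_{\Sigma,\Lambda\in\mathcal Q_{m,n}}J(\Sigma-\Lambda)+\lambda\gamma\,\phi_1(\Sigma)+\lambda\operatorname{tr}\int\Lambda\quad\text{subject to}\quad\Sigma-\Lambda\succ0,\ \Lambda\succeq0,\tag{2}$$
where $\lambda,\gamma>0$ and $\phi_1$ is a seminorm depending only on the off-diagonal entries. Given a solution $(\tilde\Sigma,\tilde\Lambda)$, one takes for $E$ the support of $\tilde\Sigma$ and writes $\tilde\Lambda=\Delta G^TG\Delta^*$. Our proof does not depend on how $E$ and $G$ are chosen.

### B. Covariance Extension

The maximum entropy problem is
$$\begin{aligned}\max_{\Phi\in\mathcal S_m}\quad&\int\log\det\Phi\\ \text{subject to}\quad&\mathrm P_E\Big(\int\Delta\Phi-\hat R\Big)=0,\\ &\int G\Delta^*\Phi\Delta G^T\succeq G\,\mathrm T(\hat R)G^T.\end{aligned}\tag{3}$$
Its multipliers are $S\in\mathbf M_{m,n}$ and $H\succeq0$. As $S$ varies, the function
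$$\Sigma_S=\mathrm P_E\Big(S_0+\tfrac12\sum_{j=1}^n\big(e^{-ij\vartheta}S_j+e^{ij\vartheta}S_j^T\big)\Big)$$
ranges over $\mathcal V_E$. Expanding the inner products gives
$$\Big\langle S,\ \mathrm P_E\Big(\int\Delta\Phi-\hat R\Big)\Big\rangle=\langle\Sigma_S,\Phi-\hat\Phi\rangle,$$
$$\Big\langle H,\ \int G\Delta^*\Phi\Delta G^T-G\,\mathrm T(\hat R)G^T\Big\rangle=\langle\Lambda_H,\Phi-\hat\Phi\rangle .$$
The multipliers thus act only through $\Psi=\Sigma_S-\Lambda_H$, which ranges over the convex cone
$$\mathcal C:=\mathcal V_E-\mathcal V_G^+ .$$
This cone contains $I$. The Lagrangian and the dual functional are
$$\mathcal L(\Phi,\Psi)=\int\log\det\Phi+\langle\Psi,\hat\Phi-\Phi\rangle,\qquad g(\Psi)=\sup_{\Phi\in\mathcal S_m}\mathcal L(\Phi,\Psi).$$

A symmetric matrix is positive semidefinite exactly when its inner product with every $H\succeq0$ is nonnegative. Hence the same two identities show that, for $\Phi\in\mathcal S_m$,
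$$\Phi\text{ is feasible for (3)}\iff\langle\Psi,\hat\Phi-\Phi\rangle\ge0\ \text{ for all }\Psi\in\mathcal C.\tag{4}$$
By continuity, $\mathcal C$ may be replaced in (4) by its closure $\bar{\mathcal C}$ in the finite dimensional space $\mathcal Q_{m,n}$.

## III. Minimization over a Cone

The function $J$ is smooth on the open set $\{\Psi\succ0\}$, with
$$\frac{d}{dt}J(\Psi+t\Theta)\Big|_{t=0}=\langle\Theta,\hat\Phi-\Psi^{-1}\rangle .\tag{5}$$
Comparing (5) with (4), we see that the inverse of a positive definite minimizer of $J$ over $\bar{\mathcal C}$ is feasible for (3). To find such a point, we first turn the assumption $\mathrm T(\hat R)\succ0$ into a growth bound.

**Lemma 3.1:** Let $\alpha>0$ be the smallest eigenvalue of $\mathrm T(\hat R)$. Every $\Psi\succeq0$ in $\mathcal Q_{m,n}$ satisfies $\langle\Psi,\hat\Phi\rangle\ge\alpha\operatorname{tr}\int\Psi$.

See Appendix A for the proof.

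**Proposition 3.1:** Let $\mathcal K\subseteq\mathcal Q_{m,n}$ be a closed convex cone containing $I$. There exists $\Psi^\circ\in\mathcal K$, $\Psi^\circ\succ0$, whose inverse $\Phi^\circ\in\mathcal S_m$ satisfies
$$\langle\Theta,\hat\Phi-\Phi^\circ\rangle\ge0\ \text{ for all }\Theta\in\mathcal K,\qquad\langle\Psi^\circ,\hat\Phi-\Phi^\circ\rangle=0.\tag{6}$$

The proof, in Appendix B, minimizes $J$ subject to $\Psi\succeq\varepsilon I$. The direction $\Theta=I$ is always admissible, so the total power of $\Phi^\circ$ is at most $\operatorname{tr}\hat R_0$. If the constraint were active, that power would be at least of order $\log(1/\varepsilon)$.

## IV. Duality

**Theorem 4.1:** Problem (1) is the dual of Problem (3). More precisely:

i) For $\Psi\in\mathcal C$ with $\Psi\succ0$, the dual functional is $g(\Psi)=J(\Psi)-m$. Imposing $\Psi\succ0$ changes neither the infimum nor the minimizers of $g$ over $\mathcal C$.

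ii) Problem (3) has a unique solution $\Phi^\circ$. It is an AR spectrum, that is, $(\Phi^\circ)^{-1}\in\mathcal Q_{m,n}$.

iii) There is no duality gap: the infimum in (1) equals $m+\int\log\det\Phi^\circ$.

iv) A pair $(\Sigma,\Lambda)\in\mathcal V_E\times\mathcal V_G^+$ solves (1) if and only if $\Sigma-\Lambda=(\Phi^\circ)^{-1}$.

**Proof.** Let $\Psi\succ0$ belong to $\mathcal Q_{m,n}$, let $\Phi\in\mathcal S_m$, and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\Psi^{1/2}\Phi\Psi^{1/2}$. Then
$$J(\Psi)-m-\mathcal L(\Phi,\Psi)=\int\sum_{k=1}^m(\mu_k-1-\log\mu_k)\ge0,\tag{7}$$
with equality exactly for $\Phi=\Psi^{-1}$. Thus $g(\Psi)=J(\Psi)-m$.

Take $\Psi^\circ$ and $\Phi^\circ$ from Proposition 3.1 with $\mathcal K=\bar{\mathcal C}$, and put $h^\circ=\int\log\det\Phi^\circ$. By (4) and (6), $\Phi^\circ$ is feasible. For any feasible $\Phi$, using (4), (7) and (6) in this order,
$$\int\log\det\Phi\le\mathcal L(\Phi,\Psi^\circ)\le\mathcal L(\Phi^\circ,\Psi^\circ)=h^\circ .$$
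The second inequality is strict unless $\Phi=\Phi^\circ$. This proves ii). Moreover, $g(\Psi^\circ)=\mathcal L(\Phi^\circ,\Psi^\circ)=h^\circ$.

Now let $\Psi\in\mathcal C$ be different from $\Psi^\circ$. The derivative of $\mathcal L(\cdot,\Psi)$ at $\Phi^\circ$ in the direction $\Psi^\circ-\Psi$ is $\langle\Psi^\circ-\Psi,\Psi^\circ-\Psi\rangle>0$. Together with (6), this gives
$$g(\Psi)>\mathcal L(\Phi^\circ,\Psi)\ge h^\circ .$$
On the other hand, a sequence in $\mathcal C$ converging to $\Psi^\circ$ is eventually positive definite, and along it $g=J-m$ tends to $h^\circ$. So the infimum of $g$ over $\mathcal C$ is $h^\circ$, with or without the constraint $\Psi\succ0$, and an element of $\mathcal C$ attains it exactly when it equals $\Psi^\circ$. This proves i), iii) and iv). ∎

In particular, every optimal model has the maximum entropy extension as its manifest spectral density. Under the transversality condition of [1], there is exactly one such model.

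**Corollary 4.1:** If $\mathcal V_E\cap\mathcal V_G=\{0\}$, then Problem (1) has a unique solution.

See Appendix C for the proof.

Burg's theorem was not used above. It is the special case of Theorem 4.1 in which $E$ contains all pairs.

## V. Examples

Throughout this section, $\mathbf 1$ is the vector of ones.

### A. An Infimum That Is Not Attained

Theorem 4.1 does not assert that (1) always has a solution. That assertion, made without a transversality hypothesis in [1, Prop. 4.1], is false.

Take $n=0$, $m=3$ and $l=2$. Let $E$ consist of the diagonal, $(1,2)$ and $(2,1)$, and let the rows of $G$ span $\mathbf 1^\perp$. Then $\mathcal V_G^+=\{\Lambda\succeq0\text{ s.t. }\Lambda\mathbf 1=0\}$. A symmetric matrix $\Psi$ lies in $\mathcal C$ exactly when $(\Psi_{13},\Psi_{23})=-(\Lambda_{13},\Lambda_{23})$ for some such $\Lambda$. Let
$$\hat R=\begin{bmatrix}5&-2&21\\-2&1&-9\\21&-9&241\end{bmatrix}.$$
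Its leading principal minors are $5$, $1$ and $151$, and the last column of $\hat R^{-1}$ is $\frac1{151}(-3,3,1)^T$.

If $\hat R^{-1}$ were in $\mathcal C$, we would have $\Lambda_{33}=-\Lambda_{13}-\Lambda_{23}=0$ and $\Lambda_{13}\neq0$, contradicting $\Lambda\succeq0$. However, $\hat R^{-1}\in\bar{\mathcal C}$: take $\Lambda=\frac3{151}vv^T$ with $v=(t^{-1},-t^{-1}-t,t)^T$ and let $t\to0$. Since $\hat R^{-1}$ is the unique minimizer of $J$ over all positive definite matrices, the infimum in (1) is not attained. Slater's condition fails too, because $(1,-1,0)$ lies in the row space of $G$ and the equality constraints fix the variance in that direction.

This structure can even arise from (2). For $n=0$, the penalty of [1] is $\phi_1(\Sigma)=\sum_{k>h}|\Sigma_{kh}|$. Take $\lambda=1$, $\gamma=2$, $Z=\mathbf 1\mathbf 1^T-I$ and
$$\tilde\Sigma=\frac1{512}\begin{bmatrix}227&1&0\\1&803&0\\0&0&8\end{bmatrix},\qquad\tilde\Lambda=\frac1{512}\begin{bmatrix}50&-64&14\\-64&82&-18\\14&-18&4\end{bmatrix}.$$
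Here $\tilde\Sigma$ has support $E$, and $\tilde\Lambda\succeq0$ has range $\mathbf 1^\perp$. The two penalties in (2) add up to at least $\langle Z,\Sigma-\Lambda\rangle$, with equality at $(\tilde\Sigma,\tilde\Lambda)$. Moreover, $\tilde\Sigma-\tilde\Lambda=(\hat R+Z)^{-1}$ minimizes $J(\Psi)+\langle Z,\Psi\rangle$. Hence $(\tilde\Sigma,\tilde\Lambda)$ solves (2).

### B. The Positivity Constraint on the Latent Term

Take $m=l=n=2$, let $E$ be the diagonal, and let
$$G=\begin{bmatrix}1&1&0&0&0&0\\0&0&1&1&1&1\end{bmatrix}.$$
Then $\Lambda_H=f_H\mathbf 1\mathbf 1^T$, where
$$f_H=H_{11}+2H_{12}(\cos\vartheta+\cos2\vartheta)+H_{22}(2+2\cos\vartheta).$$
The off-diagonal entry $f_H$ determines $H$, so Corollary 4.1 applies.

For $H=\operatorname{diag}(4,-1)$ we get $f_H=2-2\cos\vartheta$. Thus $\Lambda_H\succeq0$, while $\Psi:=9I-\Lambda_H\succ0$ does not belong to $\mathcal C$. Choose $\hat R=\int\Delta\Psi^{-1}$. By (5) and strict convexity, $\Psi$ is the unique minimizer of $J$, so $J(\Psi)$ is smaller than the minimum in (1). If $H\succeq0$ were relaxed to $\Lambda_H\succeq0$, the pair $(9I,\Lambda_H)$ would become feasible and even weak duality would fail.

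## VI. Conclusions

The duality between AR identification of latent-variable graphical models and maximum entropy covariance extension follows from the first order conditions of one smooth finite dimensional problem. The S+L structure enters only through the fact that the multipliers form a convex cone containing the identity. The duality gap is always zero and the extension always exists. The identification problem has a solution exactly when the inverse of that extension lies in the cone itself, which transversality guarantees.

## Appendix

### A. Proof of Lemma 3.1

We use the unitary shift argument of [10], [11]. Write $\mathrm T(\hat R)-\alpha I=W^TW$ with $W=[W_0\ \cdots\ W_n]$ real. By the Toeplitz structure, $[W_0\ \cdots\ W_{n-1}]$ and $[W_1\ \cdots\ W_n]$ have the same Gram matrix. Hence there is an orthogonal matrix $U$ with $W_j=U^jW_0$ for $0\le j\le n$; if $n=0$, take $U=I$.

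Let $U=\sum_ke^{i\vartheta_k}u_ku_k^*$ be its spectral decomposition and put $w_k=W_0^Tu_k$. For $|j|\le n$, the $j$-th coefficient of $\hat\Phi-\alpha I$ is
$$C_j=W_0^TU^jW_0=\sum_ke^{ij\vartheta_k}w_kw_k^* .$$
Therefore
$$\langle\Psi,\hat\Phi-\alpha I\rangle=\sum_{j=-n}^n\operatorname{tr}(\Psi_jC_{-j})=\sum_kw_k^*\Psi(e^{i\vartheta_k})w_k\ge0.\qquad∎$$

### B. Proof of Proposition 3.1

*Step 1: choice of $\varepsilon$.* Let $\mathbf D=\{\Psi\in\mathcal Q_{m,n}\text{ s.t. }\Psi\succ0,\ J(\Psi)\le J(I)\}$. Apply the inequality $\log x\le\frac\alpha2x-\log\frac\alpha2$ to the eigenvalues of $\Psi$. With Lemma 3.1, this gives
$$J(\Psi)\ge\frac\alpha2\operatorname{tr}\int\Psi+m\log\frac\alpha2 .$$
Each coefficient $\Psi_j=\int e^{ij\vartheta}\Psi$ has operator norm at most $\operatorname{tr}\int\Psi$, so $\mathbf D$ is bounded. Since the degree is at most $n$, there is $\kappa>0$ such that $\|d\Psi/d\vartheta\|\le\kappa$ for all $\Psi\in\mathbf D$ and all $\vartheta$. Fix $\varepsilon\in(0,1)$ so small that
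$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{ds}{\varepsilon+\kappa|s|}=\frac1{\pi\kappa}\log\Big(1+\frac{\pi\kappa}\varepsilon\Big)>\operatorname{tr}\hat R_0.\tag{8}$$

*Step 2: the added constraint is inactive.* The set $\mathcal K_\varepsilon=\{\Psi\in\mathcal K\text{ s.t. }\Psi\succeq\varepsilon I\}$ is closed and contains $I$, and $J$ is continuous on it. The sublevel set $\mathcal K_\varepsilon\cap\mathbf D$ is therefore compact and nonempty. So $J$ attains its minimum over $\mathcal K_\varepsilon$ at some $\Psi^\circ\in\mathbf D$. Let $\Phi^\circ=(\Psi^\circ)^{-1}$.

Since $\Psi^\circ+tI\in\mathcal K_\varepsilon$ for $t\ge0$, formula (5) yields
$$\operatorname{tr}\int\Phi^\circ\le\operatorname{tr}\hat R_0.\tag{9}$$
Suppose that the smallest eigenvalue of $\Psi^\circ$ equals $\varepsilon$ at some frequency $\vartheta_0$. At $\vartheta_0+s$ it is then at most $\varepsilon+\kappa|s|$, so $\operatorname{tr}\Phi^\circ\ge(\varepsilon+\kappa|s|)^{-1}$ there. Integrating in $s$ and using (8), we contradict (9). Hence $\Psi^\circ\succ\varepsilon I$ on the whole circle.

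*Step 3: first order conditions.* Let $\Theta\in\mathcal K$ or $\Theta=-\Psi^\circ$. For small $t\ge0$, the function $\Psi^\circ+t\Theta$ lies in the convex cone $\mathcal K$. By Step 2 and compactness of the circle, it also lies in $\mathcal K_\varepsilon$. Thus (5) gives $\langle\Theta,\hat\Phi-\Phi^\circ\rangle\ge0$. This is the inequality in (6), and the choices $\Theta=\pm\Psi^\circ$ give the equality. ∎

### C. Proof of Corollary 4.1

We have $\operatorname{tr}\int\Lambda_H=\operatorname{tr}(HGG^T)$ and $GG^T\succ0$. A convergent sequence in $\mathcal V_G^+$ therefore comes from a bounded sequence of matrices $H\succeq0$, so $\mathcal V_G^+$ is closed.

By transversality, $(\Sigma,\Lambda)\mapsto\Sigma-\Lambda$ is an injective linear map on the finite dimensional space $\mathcal V_E\times\mathcal V_G$. It thus sends $\mathcal V_E\times\mathcal V_G^+$ bijectively onto a closed set, which is $\mathcal C$. Hence $\Psi^\circ\in\bar{\mathcal C}=\mathcal C$ has exactly one decomposition $\Sigma-\Lambda$, and Theorem 4.1 iv) applies. ∎
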